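# The cube-root limit for estimating an Ornstein–Uhlenbeck sheet from binary observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian field on the unit cube with a multiplicative Ornstein–Uhlenbeck covariance is sampled at $N$ sites, and each site records only whether a fixed threshold is exceeded. On a regular square lattice in the plane, we show that the correlation parameters can still be estimated at the rate $N^{-1/4}$ found by Ying (1993) for real-valued data. This holds, with a mixed normal limit, on the event that the field crosses the threshold. We then prove that no planar design fixed in advance, and no estimator, can improve on the rate $N^{-1/3}$, and we construct a design that attains it on the same event. In dimension $d\ge3$ the optimal rate is still $N^{-1/3}$, up to a factor of at most $(\log N)^{(d-2)/3}$. For $d\ge4$, Ying's rate requires a number of quantization levels that grows as a power of $N$. The lower bounds rest on an inequality for the Fisher information in a thresholded Gaussian vector with arbitrary dependence.

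*Key words and phrases.* Clipped Gaussian fields, multiplicative covariance functions, fixed-domain asymptotics, Fisher information, local time, computer experiments.

## 1. Introduction

A standard model for the output of a computer experiment is a centered Gaussian field $X$ on $[0,1]^d$ with covariance

$$E\,X(x)X(y)=\sigma^2\exp\Big\{-\sum_{l=1}^d\theta_l|x_l-y_l|\Big\}.\tag{1.1}$$

When $d=1$, only the product $\theta_1\sigma^2$ can be estimated consistently [Ying (1991)]. Ying (1993) discovered that all the parameters become identifiable when $d\ge2$. On a regular lattice of $N$ sites, the maximum likelihood estimator of $\theta_l$ converges at the rate $N^{-(d-1)/(2d)}$, which improves with the dimension. Van der Vaart (1996) proved efficiency of this estimator in the plane. For smoother covariances, see Loh (2005) and Qaqish, Banerjee and Li (2026).

Ying's argument separates the parameters through higher order terms in the likelihood. These terms depend on small mixed differences of $X$, and one might expect them to be destroyed by any coarsening of the data. We ask how far his results extend under the most severe coarsening, in which a run reports only success or failure:

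$$Y(x)=1\{X(x)>u\}.\tag{1.2}$$

Model (1.2) is the clipped Gaussian field of De Oliveira (2000). Heagerty and Lele (1998) fit latent Gaussian threshold models by composite likelihood, with asymptotics in a growing domain. On a fixed domain, Bevilacqua and Araya (2026) study prediction in such a model. Rates for one-bit covariance estimation are given by Dirksen, Maly and Rauhut (2022) and by Cheng and Chen (2026), but these use independent replicates. We know of no earlier rate, upper or lower, for estimating $\theta$ from one binary realization of (1.1) on a fixed domain.

We find that in the plane, on the event that $X$ crosses the level $u$, one bit per site retains Ying's rate. A better design raises the exponent from $1/4$ to $1/3$, and no fixed design can raise it further. The exponent $1/3$ is also optimal in every higher dimension, so the gain from dimension disappears.

A heuristic explains the exponent. Up to logarithms, $M$ well-chosen linear measurements predict $X$ to within $M^{-1/2}$, whatever $d$ is. About $NM^{-1/2}$ of the $N$ bits then remain in doubt. The information should therefore be at most of order $M+NM^{-1/2}$, whose minimum is of order $N^{2/3}$.

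Making this rigorous requires a bound on the information in strongly dependent bits. Bounds for separately quantized independent samples, as in Barnes, Han and Özgür (2020), do not provide one, and Lemma 6 is proved for this purpose. The upper bounds use the classical approximation of local time by level crossings [Azaïs (1989), Jacod (1998)].

Section 2 gives the notation and the estimator. The planar results are stated in Section 3, and those for lattices are proved in Section 4. Section 5 treats arbitrary designs in all dimensions $d\ge2$.

## 2. Notation and assumptions

We take $X$ continuous. The law of $Y$ depends on $\sigma$ and $u$ only through $u/\sigma$, so we set $\sigma=1$ and write $\vartheta=(\theta,u)$. Throughout, $\Theta$ is a compact subset of $(0,\infty)^d\times\mathbb R$ with nonempty interior. A *design* is a nonrandom finite subset of $[0,1]^d$. Put

$$\mathcal C=\{\min X<u<\max X\}.$$

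Then $0<P_\vartheta(\mathcal C)<1$. Off $\mathcal C$ the data are almost surely constant, so consistency can hold only on $\mathcal C$. We say that $\hat\theta_l$ *attains the rate* $r_N^{-1}$ *on* $\mathcal C$ if

$$\lim_{M\to\infty}\limsup_{N\to\infty}\sup_{\vartheta\in\Theta}P_\vartheta\{r_N|\hat\theta_l-\theta_l|>M,\ \mathcal C\}=0.\tag{2.1}$$

For $d=2$ write $\theta=(\lambda,\mu)$, and consider the lattice

$$(s_i,t_k)=(i/m,k/n),\qquad 0\le i\le m,\quad 0\le k\le n,\qquad m\ge c_0\sqrt n,\tag{2.2}$$

where $c_0>0$ is fixed and $n\to\infty$. Positive constants $c$ and $C$ depend only on $d$, $\Theta$ and $c_0$.

If $\zeta_1,\zeta_2$ are standard normal with correlation $\rho$, then

$$a(\rho):=E|\zeta_1\zeta_2|=\frac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$

For $\ell>0$ define

$$G_\ell(r)=\frac{e^{-\ell r}}{a(e^{-\ell r})},\qquad H_\ell(r)=-\frac{\partial G_\ell(r)}{\partial\ell}=\frac{2re^{-\ell r}\sqrt{1-e^{-2\ell r}}}{\pi\,a(e^{-\ell r})^2}.\tag{2.3}$$

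We have $0<G_\ell(r)<1$ for $r>0$. The function $r^{-3/2}H_\ell(r)$ extends to a positive continuous function on $(0,\infty)\times[0,1]$.

Let $r_{ij}=s_j-s_i$ and $D_{ik}=Y(s_i,t_{k+1})-Y(s_i,t_k)$. Set

$$\Psi_k(\ell)=\frac n{m^2}\sum_{i<j}r_{ij}^3\big\{D_{ik}D_{jk}-G_\ell(r_{ij})|D_{ik}D_{jk}|\big\},\qquad\Psi(\ell)=\sum_{k=0}^{n-1}\Psi_k(\ell).\tag{2.4}$$

Thus $\Psi$ compares the directions of pairs of crossings that occur between the same two rows. It is strictly increasing unless it vanishes identically. Let $\hat\lambda$ be its zero if it has exactly one, and let $\hat\lambda=1$ otherwise. No knowledge of $\mu$ or $u$ is used. Interchanging the coordinates gives $\hat\mu$.

To describe the limit law, let $\xi$ and $\eta$ be independent copies of the Ornstein–Uhlenbeck process $X(\cdot,0)$. Put $\varphi_\varepsilon(z)=\varepsilon^{-1}(1-|z|/\varepsilon)_+$. Almost surely, $\varphi_\varepsilon(\xi(s)-u)\,ds$ converges weakly as $\varepsilon\to0$ to the local time measure $L_\xi(ds)$. This measure has no atoms, and it is nonzero when $\min\xi<u<\max\xi$. These are standard properties of Brownian local time [Revuz and Yor (1999), Chapter VI], and they carry over to $\xi$ by equivalence of laws.

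Write $q_r(y_1,y_2)=y_1y_2-G_\lambda(r)|y_1y_2|$. With $r=s'-s$, define

$$F(\xi,\eta)=2\mu\iint_{s<s'}r^3q_r(\eta(s),\eta(s'))\,L_\xi(ds)L_\xi(ds'),$$

$$j(\xi)=2\mu\iint_{s<s'}r^3H_\lambda(r)a(e^{-\lambda r})\,L_\xi(ds)L_\xi(ds'),\qquad v(\xi)=E(F^2\mid\xi),$$

$$J=\int_0^1j(X(\cdot,t))\,dt,\qquad V=\int_0^1v(X(\cdot,t))\,dt.$$

## 3. Rates of convergence in the plane

The first two theorems concern lattices. The third gives the best rate over all designs.

**Theorem 1.** *Under (2.2), $\hat\lambda$ attains the rate $n^{-1/2}$ on $\mathcal C$.*

**Theorem 2.** *Fix $\vartheta$ and suppose that $m/\sqrt n\to\infty$ in (2.2). Then $J>0$ and $V>0$ almost surely on $\mathcal C$. Conditionally on $\mathcal C$,*

$$\sqrt n(\hat\lambda-\lambda)\to_{\mathcal D}J^{-1}V^{1/2}Z,\qquad\frac{\Psi'(\hat\lambda)(\hat\lambda-\lambda)}{\{\sum_k\Psi_k(\hat\lambda)^2\}^{1/2}}\to_{\mathcal D}N(0,1),$$

*where $Z$ is standard normal and independent of $X$.*

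**Theorem 3.** *Let $d=2$.*

(i) *For all large $N$, every design of at most $N$ sites, every estimator $\tilde\lambda$ based on (1.2) and every $\varepsilon\in(0,1)$,*

$$\inf_{\vartheta\in\Theta}P_\vartheta\{N^{1/3}|\tilde\lambda-\lambda|\le\varepsilon\}\le C\sqrt\varepsilon.$$

*The same holds for $\mu$.*

(ii) *There are designs of at most $N$ sites on which both $\lambda$ and $\mu$ can be estimated from (1.2) at the rate $N^{-1/3}$ on $\mathcal C$.*

**Remark 1.** When $m\asymp n$, Theorem 1 gives the rate $N^{-1/4}$ for both parameters. This is the rate of the efficient estimator based on real-valued data with unknown $\sigma^2$. We do not claim that the variance in Theorem 2 is the smallest possible for binary data.

**Remark 2.** Since $P_\vartheta(\mathcal C)$ is bounded below on $\Theta$, the bound in Theorem 3(i) also holds conditionally on $\mathcal C$, so the two parts match. The design in (ii) is the union of a lattice with $m\asymp N^{1/3}$, $n\asymp N^{2/3}$ and its transpose.

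**Remark 3.** The product form of (1.1) is essential. For the isotropic exponential covariance in the plane with unknown variance, even the whole real-valued path does not identify the range [Ying (1993), Remark 2].

## 4. Proofs of Theorems 1 and 2

Put $b=(e^{2\mu/n}-1)^{1/2}$ and $\gamma=u(e^{\mu/n}-1)/b$. Then $nb^2=2\mu+O(n^{-1})$ and $\gamma=O(n^{-1/2})$. The product form gives

$$X(\cdot,t_{k+1})=e^{-\mu/n}\{X(\cdot,t_k)+b\eta_k\},$$

where $\eta_k$ is a copy of $\eta$ independent of $\mathcal F_k=\sigma\{X(\cdot,t_l):l\le k\}$. With $z_{ik}=X(s_i,t_k)-u$, it follows that

$$D_{ik}=\Delta(z_{ik},\eta_k(s_i)),\qquad\Delta(z,y)=1\{z+b(y-\gamma)>0\}-1\{z>0\}.\tag{4.1}$$

The function $\Delta(\cdot,y)$ equals $\operatorname{sign}(y-\gamma)$ on the interval between $0$ and $-b(y-\gamma)$, and it vanishes elsewhere.

We use two consequences of the Markov property. First, the conditional variance of $\xi(s)$ given its values on a finite set is at least $c$ times the distance from $s$ to that set. Second, for $x_1<\dots<x_p$, the density of $(\xi(x_1),\dots,\xi(x_p))$ is at most

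$$C_p\prod_{l<p}(x_{l+1}-x_l)^{-1/2}.\tag{4.2}$$

The sum of (4.2) over increasing $p$-tuples from $\{s_i\}$ is $O(m^p)$.

**Lemma 1.** *Let $\Sigma$ be the covariance matrix of $X(x_1,t)$, $X(x_2,t)$, $X(x_3,t')$, $X(x_4,t')$. Put $r=|x_1-x_2|$, $r'=|x_3-x_4|$ and $\tau=|t-t'|$. For $l=3,4$ let $\delta_l$ be the distance from $x_l$ to $\{x_1,x_2\}$, and put $\delta=\delta_3\wedge\delta_4$. If $rr'(\delta+\tau)>0$, then*

$$\det\Sigma\ge c\,rr'^2(\delta_3+\tau)(\delta_4+\tau),\qquad\|\Sigma^{-1}\|\le\frac C{rr'(\delta+\tau)}.$$

*Proof.* Write $X(\cdot,t)=\xi$ and $X(\cdot,t')=e^{-\mu\tau}\xi+(1-e^{-2\mu\tau})^{1/2}\eta$. Conditioning on $\xi(x_1),\xi(x_2),\xi(x_4)$ and $\eta(x_4)$ shows that the variance of the third variable given the other three is at least

$$c\{(\delta_3\wedge r')+\tau r'\}\ge c\,r'(\delta_3+\tau).$$

The fourth variable is treated in the same way. By symmetry, each of the first two has conditional variance at least $c\,r(\delta+\tau)$ given the other three. The determinant is a product of successive conditional variances, of which the first is $1$ and the second is at least $cr$. Finally, $\operatorname{tr}\Sigma^{-1}$ is the sum of the reciprocals of the variances of each variable given the other three. □

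**Lemma 2.** *Let $n^{-1/2}\le\varepsilon\le1$ and $p\in\{1,2\}$. Suppose that functions $f_{ij}$ on $\mathbb R^2$ and their Fourier transforms satisfy*

$$|f_{ij}(z_1,z_2)|\le\psi(z_1)\psi(z_2),\qquad|\hat f_{ij}(\omega)|\le C\varepsilon^p(1+|\omega|)^p,$$

*where $\int\psi\le C$ and $\sup\psi\le C\sqrt n$. Put $U_k=m^{-2}\sum_{i<j}r_{ij}^3f_{ij}(z_{ik},z_{jk})$.*

(i) *If $p=1$, then $E(n^{-1}\sum_kU_k)^2\le C\varepsilon^2$.*

(ii) *If $p=2$ and $\varepsilon=n^{-1/2}$, then $E(n^{-1/2}\sum_kU_k)^2\le C(n^{-1/2}+\sqrt n/m)$.*

*Proof.* The envelope also gives $|\hat f_{ij}|\le C$. By Fourier inversion, whenever $\Sigma$ is nonsingular,

$$\begin{aligned}|Ef_{ij}(z_{ik},z_{jk})f_{i'j'}(z_{i'l},z_{j'l})|&\le C\int_{\mathbb R^4}\{1\wedge\varepsilon(1+|\omega|)\}^{2p}e^{-\omega^T\Sigma\omega/2}\,d\omega\\&\le C(\det\Sigma)^{-1/2}\{1\wedge\varepsilon^2\|\Sigma^{-1}\|\}^p.\end{aligned}$$

Apply Lemma 1. The weights $r_{ij}^3r_{i'j'}^3$ absorb the negative powers of $r$ and $r'$, so the weighted term is at most

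$$C\{(\delta_3+\tau)(\delta_4+\tau)\}^{-1/2}\Big\{1\wedge\frac{\varepsilon^2}{\delta+\tau}\Big\}^p.\tag{4.3}$$

For fixed $i,j$, the distance $\delta_3$ takes each value in $\{0,1/m,2/m,\dots\}$ at most four times as $i'$ varies. The same holds for $\delta_4$ as $j'$ varies.

If $k\ne l$, then $\tau=|k-l|/n\ge1/n$, and (2.2) gives $m^{-1}\sum_{j'}(\delta_4+\tau)^{-1/2}\le C$. Summing (4.3) therefore yields

$$|EU_kU_l|\le C\varepsilon^{2p}\big(\tau^{1/2-p}+m^{-1}\tau^{-1/2-p}\big).\tag{4.4}$$

If $k=l$, the terms with four distinct indices contribute at most $C\int_0^1x^{-1/2}(1\wedge\varepsilon^2/x)\,dx\le C\varepsilon$. By the envelope and (4.2), the terms with three and with two distinct indices contribute at most $C\sqrt n/m$ and $Cn/m^2$, respectively. Hence

$$EU_k^2\le C(\varepsilon+\sqrt n/m).\tag{4.5}$$

Both assertions follow by summing (4.4) and (4.5). □

**Lemma 3.** *Let $W_k=(\sqrt n/m)\sum_i|D_{ik}|$. Then $EW_k^p\le C_p$ for every integer $p\geq1$. Moreover,*

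$$E\Big[n^{-1/2}\sum_kE\{\Psi_k(\lambda)\mid\mathcal F_k\}\Big]^2\le C\big(n^{-1/2}+\sqrt n/m\big),\tag{4.6}$$

*and $E\Psi(\lambda)^2\le Cn$.*

*Proof.* Condition on $\eta_k$ and use (4.1) and (4.2). The expected number of $p$-tuples of distinct indices with all $D_{ik}\ne0$ is at most $C_p(m/\sqrt n)^p$. Since $m/\sqrt n\ge c_0$, the moment bounds follow.

The variable $E\{\Psi_k(\lambda)\mid\mathcal F_k\}$ has the form $U_k$ of Lemma 2, with

$$f_{ij}(z)=nE\,q_{r_{ij}}\big(\Delta(z_1,\zeta_1),\Delta(z_2,\zeta_2)\big),$$

where $\zeta_1,\zeta_2$ have correlation $\rho=e^{-\lambda r_{ij}}$. By the Cauchy–Schwarz inequality, an admissible envelope is

$$\psi(z)=\big[2nP\{b|\zeta_1-\gamma|\ge|z|\}\big]^{1/2}.$$

Write $q=q_{r_{ij}}(\zeta_1-\gamma,\zeta_2-\gamma)$. Direct integration gives

$$\int f_{ij}=nb^2Eq,\qquad\int z_1f_{ij}=-\tfrac12nb^3E\{(\zeta_1-\gamma)q\},\qquad\int|z|^2|f_{ij}|\le C/n,$$

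with a similar formula for $\int z_2f_{ij}$.

The shifted pair has density $\exp\{-(\gamma\zeta_1+\gamma\zeta_2+\gamma^2)/(1+\rho)\}$ with respect to the unshifted pair. The two expectations above are therefore smooth in $\gamma$, uniformly in $\rho\in(0,1)$. The first is even in $\gamma$, and it vanishes at $\gamma=0$ by the definition of $G_\lambda$. The second is odd in $\gamma$. Thus $\int f_{ij}$ and $\int zf_{ij}$ are both $O(1/n)$, and so $|\hat f_{ij}(\omega)|\le Cn^{-1}(1+|\omega|)^2$. Lemma 2(ii) now gives (4.6).

Finally, $|\Psi_k|\le W_k^2$. Hence the martingale differences $\Psi_k(\lambda)-E\{\Psi_k(\lambda)\mid\mathcal F_k\}$ have bounded second moments, which with (4.6) proves the last assertion. □

The next lemma holds for every $d\ge2$. We say that $X$ *crosses* on a set if it takes values there on both sides of $u$.

**Lemma 4.** (i) *On any fixed compact set, the maximum and the minimum of $X$ differ from $u$ almost surely.*

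(ii) *Fix a coordinate direction. Almost surely on $\mathcal C$, the lines in that direction on which $X$ crosses form a nonempty open set.*

*Proof.* Write $X(x)=c(x)X(0)+X'(x)$, where $c(x)>0$ and $X'$ is independent of $X(0)$. Both extremes are strictly increasing in $X(0)$, which gives (i).

For (ii), we first show that $X$ is almost surely not identically $u$ on any of the lines. On a given line, the probability that $3d$ equally spaced values all lie within $\varepsilon^{1/3}$ of $u$ is $O(\varepsilon^d)$. Take a union bound over an $\varepsilon$-net of $O(\varepsilon^{1-d})$ lines and let $\varepsilon\to0$. The claim follows because $X$ is Hölder continuous of order $2/5$.

Consequently, the two open sets of lines defined by $\max X>u$ and by $\min X<u$ cover $[0,1]^{d-1}$. On $\mathcal C$ both are nonempty, so by connectedness they intersect. □

To obtain uniformity over $\Theta$, we argue along arbitrary sequences $\vartheta_n\to\vartheta$. We realize all the fields as $X^*(\theta_1x_1,\dots,\theta_dx_d)$, where $X^*$ is a single field with unit parameters. The fields then converge uniformly. By Lemma 4(i), the indicators of the crossing events converge almost surely.

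**Lemma 5.** *Along any sequence $\vartheta_n\to\vartheta$ in $\Theta$, we have $n^{-1}\Psi'(\lambda_n)\to J$ in probability. Moreover, $J>0$ almost surely on $\mathcal C$.*

*Proof.* We suppress the subscript on the parameters. By Lemma 3, replacing each $\Psi_k'(\lambda)$ by its conditional expectation given $\mathcal F_k$ changes $n^{-1}\Psi'(\lambda)$ by $O(n^{-1/2})$ in $L^2$. That conditional expectation is

$$m^{-2}\sum_{i<j}r_{ij}^3H_\lambda(r_{ij})\beta_{ij}(z_{ik},z_{jk}),\qquad\beta_{ij}(z)=nE|\Delta(z_1,\zeta_1)\Delta(z_2,\zeta_2)|.$$

Here $\int\beta_{ij}=2\mu a(e^{-\lambda r_{ij}})+O(n^{-1/2})$ and $\int|z|\beta_{ij}=O(n^{-1/2})$. For fixed $\varepsilon$ and large $n$, Lemma 2(i) therefore applies to

$$f_{ij}=H_\lambda(r_{ij})\{\beta_{ij}-2\mu a(e^{-\lambda r_{ij}})\,\varphi_\varepsilon\otimes\varphi_\varepsilon\}.$$

It shows that $n^{-1}\Psi'(\lambda)$ is within $C\varepsilon$, in $L^2$, of a Riemann sum. That sum converges almost surely to $J^\varepsilon$, defined like $J$ with $L_\xi(ds)$ replaced by $\varphi_\varepsilon(\xi(s)-u)\,ds$.

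For each $t$, the integrand of $J^\varepsilon$ tends almost surely to $j(X(\cdot,t))$ as $\varepsilon\to0$, and it is bounded in $L^2$ by (4.2). By stationarity in $t$, we get $J^\varepsilon\to J$ in $L^1$. This proves the convergence.

If $L_\xi\ne0$, then $j(\xi)>0$, because $L_\xi$ has no atoms. Positivity of $J$ follows from Lemma 4(ii) and Fubini's theorem. □

**Proof of Theorem 1.** Fix $M$. By (2.3), for large $n$ we have $\Psi'(\ell)\ge\Psi'(\lambda)/2$ whenever $|\ell-\lambda|\le M/\sqrt n$. Hence $\sqrt n|\hat\lambda-\lambda|\le M$ as soon as $|\Psi(\lambda)|<M\Psi'(\lambda)/(2\sqrt n)$. By Lemma 3 and Chebyshev's inequality,

$$P\{\sqrt n|\hat\lambda-\lambda|>M,\ \mathcal C\}\le C/M+P\{n^{-1}\Psi'(\lambda)\le M^{-1/2},\ \mathcal C\}.$$

Along any convergent sequence of parameters, Lemma 5 shows that the right side tends to zero as $n\to\infty$ and then $M\to\infty$. Compactness of $\Theta$ gives (2.1). □

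**Proof of Theorem 2.** Let $F_k=F(X(\cdot,t_k),\eta_k)$. We first show that

$$\|\Psi_k(\lambda)-F_k\|_2\to0.\tag{4.7}$$

The norm does not depend on $k$, so we may work with a single pair $(\xi,\eta)$. Define measures

$$\nu_n^\pm=\frac{\sqrt n}m\sum_i\Delta(\xi(s_i)-u,\eta(s_i))^\pm\,\delta_{s_i}.$$

Condition on $\eta$ and fix a continuous function $\phi$. Put $h=\sqrt{2\mu}\,\phi\eta^\pm$, and set

$$A_n=\int\phi\,d\nu_n^\pm,\qquad A^\varepsilon=\int h(s)\varphi_\varepsilon(\xi(s)-u)\,ds.$$

The density $p_{s,s'}$ of $(\xi(s),\xi(s'))$ is continuous off the diagonal $s=s'$ and is at most $C|s-s'|^{-1/2}$. The diagonal terms of $EA_n^2$ are $O(\sqrt n/m)=o(1)$. Therefore, as $n\to\infty$ and then $\varepsilon\to0$, each of $EA_n^2$, $EA_nA^\varepsilon$ and $E(A^\varepsilon)^2$ tends to

$$\iint h(s)h(s')p_{s,s'}(u,u)\,ds\,ds'.$$

It follows that $\nu_n^\pm\to\sqrt{2\mu}\,\eta^\pm L_\xi$ weakly, in probability. Now $\Psi_k(\lambda)$ is a sum of integrals of continuous kernels against products of these measures, so it tends to $F$ in probability. The moment bounds of Lemma 3 upgrade this to (4.7).

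Since $E(F\mid\xi)=0$, relations (4.6) and (4.7) and the orthogonality of martingale differences give

$$n^{-1/2}\Psi(\lambda)=n^{-1/2}\sum_kF_k+o_P(1).$$

We claim that

$$\Big(X,\ n^{-1/2}\sum_kF_k\Big)\to_{\mathcal D}(X,V^{1/2}Z),\qquad n^{-1}\sum_kF_k^2\to_PV.\tag{4.8}$$

The function $F$ is even in $\eta$ and conditionally centered. It is therefore an $L^2$ limit of finite sums $\tilde F=\sum_lf_l(\xi)g_l(\eta)$, with $f_l$ bounded and continuous and $g_l$ bounded, even and centered. Replacing $F$ by $\tilde F$ changes $n^{-1/2}\sum F_k$ by $\|F-\tilde F\|_2$ in $L^2$. It changes $n^{-1}\sum F_k^2$ and $V$ by at most $\|F^2-\tilde F^2\|_1$ in $L^1$. So it suffices to prove (4.8) for $\tilde F$.

For $\tilde F$, the second assertion follows from the law of large numbers for bounded martingale differences and the convergence of Riemann sums. For the first, divide $[0,1]$ into $B$ equal blocks, and freeze $f_l(X(\cdot,t_k))$ at the start of each block. The resulting $L^2$ error vanishes as $n\to\infty$ and then $B\to\infty$.

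It remains to consider the block sums $n^{-1/2}\sum g_l(\eta_k)$. The values of $X$ on the rows $t_k$ are linear in $X(\cdot,0)$ and the $\eta_k$, and $\eta_k(s)$ is uncorrelated with $g_l(\eta_k)$ because $g_l$ is even. By Lindeberg's theorem, the block sums and any finite set of values of $X$ are jointly asymptotically normal with zero cross-covariances. The block sums are thus asymptotically independent of $X$, and (4.8) follows. As $X$ is a fixed random element, the convergence holds jointly with any measurable function of $X$.

If $L_\xi\neq0$, then $F(\xi,\cdot)$ is continuous on $C[0,1]$ and positive at $\eta\equiv1$. The law of $\eta$ has full support, so $v(\xi)>0$. As in Lemma 5, this gives $V>0$ on $\mathcal C$.

By Theorem 1, Lemma 5 and (2.3), on $\mathcal C$ we have

$$\sqrt n(\hat\lambda-\lambda)=-J^{-1}n^{-1/2}\Psi(\lambda)+o_P(1),\qquad n^{-1}\Psi'(\hat\lambda)\to_PJ.$$

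Also $|\Psi_k(\hat\lambda)-\Psi_k(\lambda)|\le C|\hat\lambda-\lambda|W_k^2$, so that $n^{-1}\sum_k\Psi_k(\hat\lambda)^2\to_PV$ on $\mathcal C$. Both limits now follow from (4.8). □

## 5. Arbitrary designs and higher-dimensional spaces

Let $d\ge2$, and let $x_1,\dots,x_N$ be distinct sites, $N\geq2$. Write $I$ for the Fisher information about $\log\theta_1$ in the thresholded data when all other parameters are known. By symmetry, the results apply to each $\theta_l$.

**Theorem 4.** *Uniformly over $\Theta$ and over designs, the following hold.*

(i) *For the binary data (1.2),*

$$I\le CN^{2/3}(\log N)^{2(d-2)/3}.$$

(ii) *If each $X(x_i)$ is compared with $\kappa$ thresholds, fixed in advance and possibly depending on $i$, then*

$$I\le C(N\kappa)^{2/3}\{\log(N\kappa)\}^{2(d-1)/3}.$$

**Theorem 5.** (i) *Let $r_N=N^{1/3}(\log N)^{(d-2)/3}$. For all large $N$, every design of at most $N$ sites, every estimator based on (1.2) and every $\varepsilon\in(0,1)$,*

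$$\inf_{\vartheta\in\Theta}P_\vartheta\{r_N|\tilde\theta_1-\theta_1|\le\varepsilon\}\le C\sqrt\varepsilon.$$

*For the data of Theorem 4(ii), the same holds with $r_N=(N\kappa)^{1/3}\{\log(N\kappa)\}^{(d-1)/3}$.*

(ii) *There are designs of at most $N$ sites on which all of $\theta_1,\dots,\theta_d$ can be estimated from (1.2) at the rate $N^{-1/3}$ on $\mathcal C$.*

Theorem 3 is the case $d=2$.

**Remark 4.** For $d\ge4$ we have $(d-1)/(2d)>1/3$, so no fixed design gives Ying's rate from binary data. By Theorem 5(i), attaining that rate uniformly requires

$$\kappa\ge cN^{(d-3)/(2d)}(\log N)^{-(d-1)}$$

thresholds per site, for some $c>0$.

**Remark 5.** For $d\ge3$ we have not closed the logarithmic gap in Theorem 5, nor shown that the cubic lattice attains the exponent $1/3$. Sequentially chosen designs are not covered in any dimension.

In the rest of this section, $\xi$ denotes a finite-dimensional standard Gaussian vector. For symmetric $A$ put $Q_A=\xi^TA\xi-\operatorname{tr}A$, so that $EQ_A^2=2\|A\|_{\rm HS}^2$. If $\|A\|\le1$ and $P$ is an orthogonal projection whose kernel has dimension $k$, then $\|A-PAP\|_{\rm HS}^2\le2k$. Hence

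$$E(Q_A-Q_{PAP})^2\le4k.\tag{5.1}$$

The next lemma is the main tool. It places no restriction on the angles between the vectors $v_i$.

**Lemma 6.** *Let $v_1,\dots,v_K$ be unit vectors and $b_1,\dots,b_K$ real numbers, and put $S=(1\{\langle v_i,\xi\rangle>b_i\})_{i\le K}$. If $\|A\|\le1$, then*

$$E\{E(Q_A\mid S)^2\}\le C\sum_{i=1}^K\frac1{1+b_i^2},$$

*where $C$ is an absolute constant.*

*Proof.* Let $B=\sum_i(1+b_i^2)^{-1}v_iv_i^T$. The sum in the lemma is $\beta=\operatorname{tr}B$. Let $P$ project onto the eigenspaces of $B$ with eigenvalues at most $1$. Its kernel has dimension at most $\beta$. By (5.1), it suffices to prove the bound for $A'=PAP$.

For a smooth vector field $w$ write $\delta(w)=\langle\xi,w\rangle-\operatorname{div}w$, so that $Q_{A'}=\delta(A'\xi)$. Suppose that $w$ and its derivative $Dw$ grow at most polynomially. Gaussian integration by parts gives

$$E\delta(w)^2=E|w|^2+E\operatorname{tr}\{(Dw)^2\}\tag{5.2}$$

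[Nualart (2006), Section 1.3]. If $w$ is also tangent to every hyperplane $\langle v_i,\xi\rangle=b_i$, then the divergence theorem on each cell gives $E\{\delta(w)\mid S\}=0$. We shall construct a small field $U$ for which $A'\xi-U$ is tangent to all these hyperplanes.

Fix a smooth function $\alpha:\mathbb R\to[0,\pi/2]$ with $\alpha(0)=0$ and $\alpha(z)=\pi/2$ for $|z|\ge1/2$. Put

$$\alpha_i=\alpha\Big(\frac{\langle v_i,\xi\rangle-b_i}{1+|b_i|}\Big).$$

Given $\xi$, form a random set $\mathbf T$ by including each $i$ independently with probability $\cos^2\alpha_i$. Its conditional law is $\pi_T=a_T^2$, where

$$a_T=\prod_{i\in T}\cos\alpha_i\prod_{i\notin T}\sin\alpha_i.$$

Let $\Pi_T$ project onto the span of $\{Pv_i:i\in T\}$, and define

$$U(\xi)=\sum_T\pi_T(\xi)\,\Pi_TA'\xi.$$

On the $i$th hyperplane, only sets containing $i$ have positive weight. For such sets, $\langle v_i,\Pi_TA'\xi\rangle=\langle Pv_i,A'\xi\rangle=\langle v_i,A'\xi\rangle$. Thus $A'\xi-U$ is tangent, and $E(Q_{A'}\mid S)=E\{\delta(U)\mid S\}$. Since $U=PU$, identity (5.2) yields

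$$E\{E(Q_{A'}\mid S)^2\}\le E|U|^2+E\|(DU)P\|_{\rm HS}^2.\tag{5.3}$$

The vector $(a_T)_T$ is the tensor product of the unit vectors $(\cos\alpha_i,\sin\alpha_i)$, each of which is orthogonal to its derivative. Hence, for a unit vector $y$ in the range of $P$,

$$\sum_T(\partial_ya_T)^2=\sum_i(\partial_y\alpha_i)^2\le Cy^TBy\le C.$$

By the Cauchy–Schwarz inequality, any real numbers $f_T$ then satisfy

$$\Big|P\sum_Tf_T\nabla\pi_T\Big|^2\le C\sum_T\pi_Tf_T^2.$$

Apply this to each coordinate of $\Pi_TA'\xi$ in the formula

$$DU=\sum_T\pi_T\Pi_TA'+\sum_T(\Pi_TA'\xi)(\nabla\pi_T)^T.$$

Since $\|\Pi_TA'\|_{\rm HS}^2\le|T|$, the right side of (5.3) is at most

$$C\big(E|\mathbf T|+E|\Pi_{\mathbf T}A'\xi|^2\big).\tag{5.4}$$

Let $p_i=P(i\in\mathbf T)$. Inclusion of $i$ requires $|\langle v_i,\xi\rangle|\ge(|b_i|-1)/2$, so $\sqrt{p_i}\le C/(1+b_i^2)$. In particular, $E|\mathbf T|\le C\beta$.

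The last term in (5.4) involves a set that depends on $\xi$. We control it by the entropy argument used for selection bias, as in Russo and Zou (2016). For each fixed $T$,

$$E\exp(|\Pi_TA'\xi|^2/4)\le2^{|T|/2}.$$

Let $\varpi$ be the law of a random set that includes each $i$ independently with probability $p_i$. By Jensen's inequality,

$$E\Big\{\tfrac14|\Pi_{\mathbf T}A'\xi|^2-\tfrac12|\mathbf T|\log2+\log\varpi(\mathbf T)\Big\}\le\log\sum_T\varpi(T)2^{-|T|/2}Ee^{|\Pi_TA'\xi|^2/4}\le0.$$

Moreover,

$$-E\log\varpi(\mathbf T)=\sum_i\{-p_i\log p_i-(1-p_i)\log(1-p_i)\}\le2\sum_i\sqrt{p_i}\le C\beta.$$

Thus (5.4) is at most $C\beta$. □

We combine Lemma 6 with the Lévy–Ciesielski expansion of $X$, truncated in the manner of Smolyak (1963). In one dimension, orthonormalize the values of the process at $0$ and $1$ (level $0$), and then at the midpoints of the dyadic intervals of length $2^{1-j}$ (level $j\ge1$). By the Markov property, the coefficient function belonging to a midpoint is supported on its interval. The squares of the level-$j$ functions sum to at most $C2^{-j}$, because their sum is at most the conditional variance given the earlier levels.

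Taking tensor products gives

$$X(x)=\sum_\nu\xi_\nu\phi_\nu(x)$$

in $L^2$, with independent standard normal $\xi_\nu$. Each index $\nu$ has a level $\mathbf j=(j_1,\dots,j_d)$. Write $|\mathbf j|=\sum_l j_l$ and $j_*=\min_lj_l$. The following properties are immediate.

(a) There are at most $C2^{|\mathbf j|}$ indices of level $\mathbf j$, and their $\phi_\nu(x)^2$ sum to at most $C2^{-|\mathbf j|}$.

(b) Each $\phi_\nu$ is supported on a box $B_\nu$ of diameter at most $C2^{-j_*}$.

(c) At most $C(k+1)^{d-1}$ levels have $|\mathbf j|=k$. At most $C(k+1)^{d-2}$ of these have a given value of $j_*$.

**Lemma 7.** *Let $\Lambda_1\subset\Lambda^*$ be fixed finite sets of indices. Let $\Lambda$, with $\Lambda_1\subset\Lambda\subset\Lambda^*$, be determined by $(\xi_\nu)_{\nu\in\Lambda_1}$. Put $\sigma_i^2=\sum_{\nu\notin\Lambda}\phi_\nu(x_i)^2$. If the data are $S=(1\{X(x_i)>u_{ih}\})_{i,h}$, then, with $0/0=0$,*

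$$I\le C\Big[E|\Lambda|+\sum_{i,h}E\frac{\sigma_i^2}{\sigma_i^2+(X(x_i)-u_{ih})^2}\Big].$$

*Proof.* Let $\Gamma$ be the covariance matrix of $(X(x_i))_i$, and let $\dot\Gamma$ be its derivative in $\log\theta_1$. The corresponding logarithmic derivative of the spectral density is $(\omega_1^2-\theta_1^2)/(\omega_1^2+\theta_1^2)$, which lies in $[-1,1]$. Hence $-\Gamma\preceq\dot\Gamma\preceq\Gamma$.

Work at the given parameter value. Complete $(\xi_\nu)_{\nu\in\Lambda^*}$ to a finite standard Gaussian vector $\xi$ such that $(X(x_i))_i=\Phi\xi$ for some matrix $\Phi$. The score of the real-valued data is $Q_A/2$, where $A=\Phi^T\Gamma^{-1}\dot\Gamma\Gamma^{-1}\Phi$ satisfies $\|A\|\le1$. Therefore

$$I=\tfrac14E\{E(Q_A\mid S)^2\}.$$

Let $P$ delete the coordinates in $\Lambda$. Apply (5.1) first to delete $\Lambda_1$, and then, conditionally on those coordinates, to delete $\Lambda\setminus\Lambda_1$. This gives $E(Q_A-Q_{PAP})^2\le8E|\Lambda|$.

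Let $\mathcal G$ be generated by $\Lambda$ and $(\xi_\nu)_{\nu\in\Lambda}$. Given $\mathcal G$, the remaining coordinates are standard Gaussian, and $X(x_i)$ has variance $\sigma_i^2$ and some mean $m_i$. Bits with $\sigma_i=0$ are determined by $\mathcal G$. Applying Lemma 6 to the other bits, we obtain

$$E\{E(Q_{PAP}\mid S,\mathcal G)^2\mid\mathcal G\}\le C\sum_{i,h}\frac{\sigma_i^2}{\sigma_i^2+(m_i-u_{ih})^2}.$$

By Jensen's inequality, each summand is at most twice the conditional expectation of $\sigma_i^2/\{\sigma_i^2+(X(x_i)-u_{ih})^2\}$. Since conditional expectation is a contraction in $L^2$, the lemma follows. □

**Proof of Theorem 4.** The preceding proof shows that $I\le N/2$ in all cases. We may therefore assume that $N$ is large in (i), and that $N\kappa$ is large in (ii). Because $X(x_i)$ is standard normal,

$$E\frac{\epsilon^2}{\epsilon^2+(X(x_i)-u')^2}\le C\epsilon\qquad\text{for all }u'\in\mathbb R,\ \epsilon>0.\tag{5.5}$$

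For (ii), let $\Lambda$ consist of the indices with $2^{|\mathbf j|}\le R$. By (a) and (c),

$$|\Lambda|\le CR(\log R)^{d-1},\qquad\sigma_i^2\le C(\log R)^{d-1}/R.$$

Lemma 7 and (5.5) give the result with $R=(N\kappa)^{2/3}\{\log(N\kappa)\}^{-(d-1)/3}$.

For (i), we refine the expansion only near the level set. Put $R=N^{2/3}(\log N)^{-(d-2)/3}$ and $\delta=R^{-1/3}$, and define

$$\Lambda_1=\{\nu:2^{|\mathbf j|}\le R/\log R\},\qquad\Lambda^*=\{\nu:2^{|\mathbf j|}\le R\,2^{j_*/4}\}.$$

Since $|\mathbf j|\ge2j_*$, the set $\Lambda^*$ is finite, and on it $2^{-j_*/2}\ge R^{-2/7}\ge\delta$.

Let $X_1=\sum_{\nu\in\Lambda_1}\xi_\nu\phi_\nu$. By (a) and (c),

$$|\Lambda_1|\le CR(\log R)^{d-2},\qquad\operatorname{Var}\{X(x)-X_1(x)\}\le\epsilon_1^2:=C(\log R)^d/R.$$

Hence the event $\Omega_0=\{\max_i|X(x_i)-X_1(x_i)|\le\delta\}$ fails with probability at most $N^{-2}$.

Call $x_i$ *active* if $|X_1(x_i)-u|\le2\delta$. Let $\Lambda$ consist of $\Lambda_1$ together with those $\nu\in\Lambda^*$ whose box contains an active site.

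We first bound $E|\Lambda|$. Fix $x_0\in B_\nu$, and write $X(x)=c(x)X(x_0)+X'(x)$ with $X'$ independent of $X(x_0)$. On $B_\nu$ we have $c(x)\ge c$ and $1-c(x)\le C2^{-j_*}$. Dudley's entropy bound gives $E\sup_{B_\nu}|X'|\le C2^{-j_*/2}$.

If $\Omega_0$ holds and $B_\nu$ contains an active site, then $|X-u|\le3\delta$ at that site. This forces

$$|X(x_0)-u|\le C\big(\delta+2^{-j_*}+\sup\nolimits_{B_\nu}|X'|\big).$$

Since $X(x_0)$ has a bounded density and is independent of $X'$, we get $P(\nu\in\Lambda)\le C2^{-j_*/2}$ for $\nu\in\Lambda^*\setminus\Lambda_1$. Summing by means of (a) and (c),

$$E|\Lambda|\le|\Lambda_1|+C\sum_{j\ge0}2^{-j/2}\,R\,2^{j/4}(\log R+j)^{d-2}\le CR(\log R)^{d-2}.\tag{5.6}$$

Next we bound the residual variances. At every site, $\sigma_i\le\epsilon_1$. At an active site, all $\nu\in\Lambda^*$ with $\phi_\nu(x_i)\ne0$ belong to $\Lambda$, so

$$\sigma_i^2\le C\sum_{j\ge0}\frac{(\log R+j)^{d-2}}{R\,2^{j/4}}\le\epsilon^2:=C\frac{(\log R)^{d-2}}R.$$

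On $\Omega_0$, every site with $|X(x_i)-u|\le\delta$ is active. Consequently,

$$\frac{\sigma_i^2}{\sigma_i^2+(X(x_i)-u)^2}\le\frac{\epsilon^2}{\epsilon^2+(X(x_i)-u)^2}+\frac{\epsilon_1^2\,1\{|X(x_i)-u|>\delta\}}{(X(x_i)-u)^2}+1_{\Omega_0^c}.$$

The right side has expectation at most $C(\epsilon+\epsilon_1^2/\delta+N^{-2})\le C\epsilon$. Lemma 7 and (5.6) now give

$$I\le C\big\{R(\log R)^{d-2}+NR^{-1/2}(\log R)^{(d-2)/2}\big\}\le CN^{2/3}(\log N)^{2(d-2)/3}.\qquad\square$$

**Proof of Theorem 5.** For (i), take an interior point $\vartheta^0$ of $\Theta$. For $1\le h\le\lceil\varepsilon^{-1/2}\rceil$, let $\vartheta^h$ be obtained by adding $3h\varepsilon/r_N$ to its first coordinate. For large $N$, the segment joining these points lies in $\Theta$.

For a smooth family of probabilities on a finite set, $\sum|\dot p|$ is at most the square root of the Fisher information. By Theorem 4, the laws of the data under $\vartheta^h$ and $\vartheta^0$ are therefore within $C\sqrt\varepsilon$ in total variation.

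The events $\{r_N|\tilde\theta_1-\theta_1^h|\le\varepsilon\}$ are disjoint, so one of them has probability at most $\sqrt\varepsilon$ under $\vartheta^0$. Under the corresponding $\vartheta^h$, it has probability at most $C\sqrt\varepsilon$.

For (ii), we spend at most $N/d$ sites on each $\theta_l$. Choose a dense sequence of planes parallel to the $l$th axis and to one other fixed axis; when $d=2$ there is only one such plane. On the $h$th plane place the lattice (2.2), with the $l$th coordinate in the role of $s$ and with

$$m_h=\big\lfloor\{N/(2^{h+2}d)\}^{1/3}\big\rfloor,\qquad n_h=m_h^2.$$

Omit the planes with $m_h=0$. The $h$th lattice has at most $4m_h^3\le2^{-h}N/d$ sites. Estimate $\theta_l$ by (2.4) on the first plane whose data are not constant, and by $1$ if there is none.

The restriction of $X$ to each plane is a two-dimensional field of the form (1.1). For fixed $h$ we have $\sqrt{n_h}\asymp N^{1/3}$. By Theorem 1, the estimator from the $h$th plane attains the rate $N^{-1/3}$ on the event that $X$ crosses on that plane. This event almost surely contains the event that the data on the plane are not constant.

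It remains to bound the probability that $\mathcal C$ occurs while the data are constant on each of the first $h_0$ planes. Along any convergent sequence of parameters, Lemma 4(i) shows that this probability tends to the probability that $\mathcal C$ occurs and $X$ crosses on none of those planes. By Lemma 4(ii), the limit tends to zero as $h_0\to\infty$. A union bound over the first $h_0$ planes, together with compactness of $\Theta$, gives (2.1). □

## References

Azaïs, J.-M. (1989). Approximation des trajectoires et temps local des diffusions. *Ann. Inst. H. Poincaré Probab. Statist.* **25** 175–194.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21**, Paper 236.

Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

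Cheng, Z. and Chen, S. (2026). Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling. arXiv:2606.11110.

De Oliveira, V. (2000). Bayesian prediction of clipped Gaussian random fields. *Comput. Statist. Data Anal.* **34** 299–314.

Dirksen, S., Maly, J. and Rauhut, H. (2022). Covariance estimation under one-bit quantization. *Ann. Statist.* **50** 3538–3562.

Heagerty, P. J. and Lele, S. R. (1998). A composite likelihood approach to binary spatial data. *J. Amer. Statist. Assoc.* **93** 1099–1111.

Jacod, J. (1998). Rates of convergence to the local time of a diffusion. *Ann. Inst. H. Poincaré Probab. Statist.* **34** 505–544.

Loh, W.-L. (2005). Fixed-domain asymptotics for a subclass of Matérn-type Gaussian random fields. *Ann. Statist.* **33** 2344–2394.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin.

Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

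Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, Berlin.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. Mach. Learn. Res.* **51** 1232–1240.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4** 240–243.

van der Vaart, A. (1996). Maximum likelihood estimation under a spatial sampling scheme. *Ann. Statist.* **24** 2049–2057.

Ying, Z. (1991). Asymptotic properties of a maximum likelihood estimator with data from a Gaussian process. *J. Multivariate Anal.* **36** 280–296.

Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.* **21** 1567–1590.
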